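\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\Diag}{\operatorname{Diag}}
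\newcommand{\Risk}{\operatorname{Risk}}

\begin{document}
\title{Approaching the Support-Oracle Bound for Every Matrix: Sparse Bayesian Learning at Linear Sparsity with a Bounded Number of Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) is observed to come close to the support-oracle bound even when the measurement matrix is badly behaved. In this work, we prove that this accuracy can be reached in polynomial time with no assumption on the matrix. We consider a real $M\times N$ matrix and $k$-sparse vectors with a common, arbitrary support. The nonzero entries are independent Gaussians with unknown variances in $[\varepsilon,1]$, and the noise is Gaussian with known variance $\sigma^2$. We propose an SBL algorithm that learns the prior variances from $\mathrm{poly}(1/\varepsilon)$ measurement vectors, a number independent of $M$, $N$, $k$ and $\sigma$. With probability tending to one as $N$ grows, the mean squared prediction error of the learned estimator exceeds that of the support oracle by at most $\varepsilon N\sigma^2$. Without noise, recovery is exact for every full-spark matrix whenever $k+\varepsilon N<M$, which is within $\varepsilon N$ of the information-theoretic limit. The constants are large, and the result is theoretical.
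\end{abstract}

\section{Introduction}

This paper concerns the estimation of $L$ sparse vectors with a common support from the measurements $\bY=\bA\bX+\sigma\bW$, where the $M\times N$ matrix $\bA$ is known. This is the multiple measurement vector (MMV) problem. Sparse Bayesian learning (SBL) \cite{tipping}, \cite{wipf} assigns a Gaussian prior to each row of $\bX$ and learns its variance from the data. The usual benchmark is the support oracle, an estimator that is told where the nonzero rows are.

Luo \emph{et al.} \cite{luo} combined SBL with unitary approximate message passing (UAMP). In their simulations the sparsity $k$ and the number of measurements $M$ are fixed fractions of $N$, and $L=5$ in the MMV case. Their algorithm, UAMP-SBL, often comes close to the support-oracle bound for ill-conditioned, correlated, low-rank and nonzero-mean matrices. Their analysis of the hyperprior treats $\bA=\bI$. This raises the question of how generic the matrix can be. Can an efficient algorithm approach the oracle for \emph{every} matrix while $L$ stays bounded?

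With worst-case amplitudes, even crude sparse approximation is hard under a standard complexity assumption \cite{fkt}. Known positive results of near-oracle accuracy restrict either $\bA$ or $L$. Without noise, MUSIC recovers any support of size $k<M$ for every full-spark matrix, but it needs $L\ge k$ \cite{feng}, \cite{davies}. So does the corresponding decoder for interleaved codes \cite{metzner}, and so does the guarantee for SBL with orthogonal source rows \cite{wipf}. For $L<k$, the guarantees for subspace methods \cite{lee}, \cite{kim} and for convex relaxation \cite{eldar} impose isometry or incoherence conditions, or take $\bA$ random. Analyses of the SBL likelihood place conditions on the Khatri--Rao product of $\bA$ with itself \cite{khanna}, \cite{fengler}; see \cite{xiao} for a recent large-system study.

The limit $k\approx M$ is known to be approachable at bounded block length for special matrices. Examples are block-sparse AMP with an i.i.d. Gaussian matrix \cite{djm} and the algebraic decoding of interleaved Reed--Solomon codes \cite{bky}. For arbitrary matrices, the closest result is that of Chandrasekaran, Meka and Stavropoulos \cite{cms}. They need only one measurement vector, but they assume a uniformly random support and their error is polynomially larger than the oracle's.

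In this work, we answer the question affirmatively for Gaussian amplitudes and a sufficiently large constant $L$. For every matrix, support and noise level, $\mathrm{poly}(1/\varepsilon)$ measurement vectors suffice to learn, with high probability, an estimator whose prediction error is within $\varepsilon N\sigma^2$ of the oracle's. The comparison is with the oracle for that particular matrix and support, and the leading constant is one. For noiseless measurements and a full-spark matrix, the requirement $L\ge k$ of MUSIC is replaced by $L=\mathrm{poly}(1/\varepsilon)$ as soon as $k+\varepsilon N<M$. The algorithm is a new SBL procedure. We prove nothing about UAMP-SBL itself, or about $L=1$.

The difficulty is that a generic matrix may have structure at unboundedly many scales. A weak column becomes visible only after the stronger ones have been removed, which takes a long sequence of dependent decisions. A bounded number of measurement vectors must therefore be reused many times, and a single wrongly deleted column ruins exact recovery. Our main tool is a pruning procedure in which prior variances only decrease. One telescoping inequality then limits both the number of false alarms and the amount that earlier decisions reveal about any one row of $\bX$.

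Several ingredients are borrowed. The one-coordinate likelihood update is that of Tipping and Faul \cite{faul}. The covariance-matching view of the SBL likelihood is used in \cite{wipf}, \cite{khanna}, \cite{fengler}. Adding noise in order to reuse data is standard in adaptive data analysis \cite{dwork}, and the resulting Gaussian posterior is of the kind used in stochastic localization \cite{eldan}. Iterative column rescaling for ill-conditioned regression appears in \cite{kelner}.

Section II gives the model and the benchmark. The algorithm is presented in Section III and its guarantees in Section IV. Section V concludes, and the proofs are in the appendices.

All quantities are real. The $n$th column of $\bA$ is $\ba_n$, and the $n$th row of $\bX$, written as a column, is $\bx_n$. The pseudo-inverse is denoted by $(\cdot)^\dagger$, and the Frobenius norm by $\|\cdot\|_F$. For $\bC\succeq\mathbf 0$ we write
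\[
\|\by\|_{\bC}^2=\sup_{\bu}\,(2\bu^T\by-\bu^T\bC\bu),
\]
which equals $\by^T\bC^\dagger\by$ on the range of $\bC$ and $+\infty$ elsewhere. For a matrix argument we sum over its columns. The definition shows that this quantity increases when $\bC$ decreases, and that
\begin{equation}\label{eq:sub}
\Big\|\sum_i\by_i\Big\|^2_{\sum_i\bC_i}\le\sum_i\|\by_i\|^2_{\bC_i},\qquad \|\ba\|^2_{g\ba\ba^T}\le\frac1g .
\end{equation}
Constants in $O(\cdot)$ are absolute.

\section{Background}

\subsection{Sparse Bayesian Learning}

Fix $\varepsilon\in(0,1]$, a matrix $\bA$, and an unknown set $\cS$ of $k$ indices. The model is
\begin{equation}\label{eq:model}
\bY=\bA\bX+\sigma\bW,\qquad \bx_n\sim\mathcal N(\mathbf 0,v_n\bI),
\end{equation}
where the rows $\bx_n$ are independent, $v_n=0$ for $n\notin\cS$, and $v_n\in[\varepsilon,1]$ is unknown for $n\in\cS$. The matrix $\bW$ is independent of $\bX$ and has i.i.d. standard Gaussian entries. The noise level $\sigma\ge0$ is known.

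If $M>N$, we first apply a unitary transformation and discard $M-N$ rows in which the transformed $\bA$ vanishes. This changes none of the errors below, so we assume $M\le N$.

Given prior variances $\bg\ge\mathbf 0$, SBL estimates a sparse vector from its measurement vector $\by$ by
\begin{align}
\hat\bx(\bg)&=\Diag(\bg)\bA^T\bC^\dagger\by,\label{eq:est}\\
\bC&=\bC(\bg)=\sigma^2\bI+\bA\Diag(\bg)\bA^T .\nonumber
\end{align}
The variances are learned from a block $\bY$ of $L_0$ measurement vectors by decreasing
\begin{equation}\label{eq:cost}
f(\bg)=\log\det\bC+\|\bY\|_{\bC}^2/L_0 ,
\end{equation}
where the determinant is taken on the range of $\bC$. Define
\begin{equation}\label{eq:sq}
s_n=\ba_n^T\bC^\dagger\ba_n,\qquad q_n=\|\bY^T\bC^\dagger\ba_n\|^2/L_0 .
\end{equation}
Suppose that the columns of $\bY$ lie in the range of $\bC$, and that $g_n$ and $g_n+\theta$ are positive. By the rank-one update formulas \cite{faul}, replacing $g_n$ with $g_n+\theta$ changes $f$ by
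\begin{equation}\label{eq:move}
\log(1+\theta s_n)-\frac{\theta q_n}{1+\theta s_n}.
\end{equation}
We call $g_ns_n\in[0,1]$ the leverage of column $n$.

\subsection{The Support-Oracle Bound}

Let $(\bx,\by)$ be a new sparse vector and its measurement vector, drawn independently from the same model. The prediction error of the variances $\bg$ is
\[
\Risk(\bg)=E\,\|\bA\hat\bx(\bg)-\bA\bx\|^2 ,
\]
with $\bg$ held fixed. The support oracle knows $\bv$, and $\hat\bx(\bv)$ is the posterior mean. Hence no estimator has a smaller prediction error than
\[
\Risk(\bv)=\sigma^2\sum_i\frac{\mu_i}{\mu_i+\sigma^2}\le k\sigma^2 ,
\]
where the $\mu_i$ are the nonzero eigenvalues of $\bA\Diag(\bv)\bA^T$. For a completely arbitrary matrix the error must be measured through $\bA$, since equal columns cannot be told apart. We return to the error in $\bX$ in Theorem 1(c).

\section{Sparse Bayesian Learning with Monotone Pruning}

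\subsection{The Algorithm}

We set
\[
\alpha=\frac1{\lceil100/\varepsilon\rceil},\quad \delta=\alpha^{12},\quad \eta=\alpha^{46},\quad L_0=\alpha^{-52}.
\]
The algorithm uses $L=2(\alpha^{-1}+1)L_0=O(\varepsilon^{-53})$ measurement vectors, divided into blocks of $L_0$. The exponents are not optimized.

The indices are partitioned into sets $\cH$ and $\cZ$. The variances in $\cH$ are fitted by likelihood, but are kept above a floor $\alpha^3$. The set $\cZ$ holds indices that are believed to be inactive. A few of these beliefs are wrong, so the columns in $\cZ$ cannot simply be discarded. Their variances are chosen by Algorithm \ref{alg:prune}, which works with
\begin{equation}\label{eq:P}
\bP=\alpha^{-30}\Big(\sigma^2\bI+\sum_{n\in\cH}\ba_n\ba_n^T\Big)+\sum_{n\in\cZ}d_n\ba_n\ba_n^T .
\end{equation}
The matrix $\bP$ always refers to the current values of the $d_n$. The complete method is Algorithm \ref{alg:main}.

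\begin{algorithm}
\caption{Monotone pruning}\label{alg:prune}
Input: $\cH$, $\cZ$ and one block $\bY$.\\
Initialization: every $n\in\cZ$ is open and has $d_n=1$.\\
\textbf{While} some open $m$ has $d_m\|\ba_m\|^2_{\bP}\ge\alpha^5$, test the first such $m$:
\begin{algorithmic}[1]
\STATE $\bu=\sqrt{d_m}\,\bP^\dagger\ba_m$
\STATE $\bz=\bY^T\bu+\bxi$, with a new $\bxi\sim\mathcal N(\mathbf 0,\bI_{L_0})$
\STATE The test is an \emph{alarm} if $\|\bz\|^2>(1+2\delta)L_0$, and a \emph{miss} otherwise.
\STATE $d_m\leftarrow d_m/2$
\STATE If more than half of the tests of $m$ so far are alarms, \emph{freeze} $m$. Otherwise, if $m$ has been tested $\lceil\log_2N\rceil$ times, \emph{delete} $m$ and set $d_m=0$. Frozen and deleted indices are no longer open.
\end{algorithmic}
Output: $g_n=\alpha^{30}d_n$ for $n\in\cZ$.
\end{algorithm}

\begin{algorithm}
\caption{SBL with monotone pruning}\label{alg:main}
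Initialization: $\cH=\{1,\dots,N\}$, $\cZ=\emptyset$.\\
\textbf{Repeat}
\begin{algorithmic}[1]
\STATE Run Algorithm \ref{alg:prune} on an unused block to get $g_n$, $n\in\cZ$.
\STATE Take another unused block and set $g_n=1$ for $n\in\cH$. As long as some $n\in\cH$ and $\theta=\pm\alpha^8$ have $g_n+\theta\in[\alpha^3,1]$ and make \eqref{eq:move} less than $-\alpha^{16}$, replace $g_n$ with $g_n+\theta$. Make at most $\alpha^{-17}N$ such moves.
\STATE $\cQ=\{n\in\cH:\ g_n=\alpha^3,\ s_n\ge\alpha^{-2}\}$
\STATE If $|\cQ|<\alpha N$, output $\bg$ and stop. Otherwise move $\cQ$ from $\cH$ to $\cZ$.
\end{algorithmic}
\textbf{Until terminated}
\end{algorithm}

We make two remarks on the design.
\begin{enumerate}
\item[1.] Algorithm \ref{alg:prune} sees $\bY$ only through the noisy vectors $\bz$. The added noise keeps the posterior of each row from concentrating faster than its variance $d_n$ shrinks. A frozen variance is never increased, so $\bP$ is monotone.
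\item[2.] The set $\cQ$ consists of the columns that sit at the floor and still have leverage at least $\alpha$. If there are few of them, the floor does little harm and the fit is accurate. If there are many, almost all of them are inactive and $\cZ$ grows by $\alpha N$.
\end{enumerate}

\subsection{Computational Complexity}

Algorithm \ref{alg:main} has at most $\alpha^{-1}+1$ rounds, so it never runs out of blocks. Each round makes at most $N\lceil\log_2N\rceil$ tests and $\alpha^{-17}N$ moves, each needing one pseudo-inverse. After the initial unitary transformation, the total is $\mathrm{poly}(1/\varepsilon)\,N^4\log N$ operations. We count real arithmetic, square roots, logarithms and Gaussian samples as single operations. The bound does not depend on $\sigma$ or on the conditioning of $\bA$, and the algorithm does not need to know $k$.

\section{Performance for a Generic Matrix}

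We analyze the two steps of a round separately. Pruning keeps every active column, and it leaves $\cZ$ with little total leverage.

\textbf{\textit{Proposition 1}}: Fix a partition $(\cH,\cZ)$ with $|\cS\cap\cZ|\le\eta N$. With probability $1-O(1/(\eta N))$, Algorithm \ref{alg:prune} ends with
\begin{equation}\label{eq:pruned}
\sum_{n\in\cS\cap\cZ}d_n^{-2}\le6\eta N,\qquad \sum_{n\in\cZ}d_n\|\ba_n\|^2_{\bP}\le3\alpha^5N .
\end{equation}
In particular, no index in $\cS$ is deleted.
\begin{proof} See Appendix A. \end{proof}

Next, split the true covariance $\bR=\bC(\bv)$ as $\bR_0+\bR_{\cZ}$, where
\[
\bR_0=\sigma^2\bI+\sum_{n\in\cH}v_n\ba_n\ba_n^T,\qquad \bR_{\cZ}=\sum_{n\in\cZ}v_n\ba_n\ba_n^T .
\]
A tilde denotes whitening by $\bC=\bC(\bg)$ on its range, so that $\tilde\bR_0=\bC^{-1/2}\bR_0\bC^{-1/2}$. The mismatch of the fit is $\bDel=\bI-\tilde\bR_0$.

\textbf{\textit{Proposition 2}}: Fix a partition with $|\cS\cap\cZ|\le\eta N$, and values $d_n\le1$ satisfying \eqref{eq:pruned}. With probability $1-O(1/(\eta N))$, Lines 2 and 3 of Algorithm \ref{alg:main} give
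\begin{gather}
|\cS\cap\cQ|\le\alpha\eta N,\label{eq:fewtrue}\\
\|\bDel\|_F^2\le|\cQ|+4\alpha N,\qquad \tr\tilde\bR_{\cZ}\le6\alpha^{13}N .\label{eq:fit}
\end{gather}
\begin{proof} See Appendix B. \end{proof}

These lead to the main result.

\textbf{\textit{Theorem 1}}: Consider model \eqref{eq:model} with any $\bA$, any support $\cS$, any $\sigma\ge0$ and any variances $v_n\in[\varepsilon,1]$ on $\cS$. Algorithm \ref{alg:main} uses $L=O(\varepsilon^{-53})$ measurement vectors. With probability $1-O(\varepsilon^{-53}/N)$, its output $\bg$ has the following properties.
\begin{enumerate}
\item[(a)] $g_n>0$ for every $n\in\cS$.
\item[(b)] $\Risk(\bg)\le\Risk(\bv)+\varepsilon N\sigma^2$.
\item[(c)] Let $m=\lfloor k+\varepsilon N\rfloor+1$. Suppose that $m\le M$, that every submatrix of $m$ columns has smallest singular value at least $\lambda>0$, and that $\sigma\le\lambda/N^2$. Then fewer than $m$ of the $g_n$ are positive. In the least squares fit of the $L$ measurement vectors on these columns, the rows of norm greater than $1/(2N)$ are exactly those in $\cS$.
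\end{enumerate}
\begin{proof} See Appendix C. \end{proof}

We draw the following consequences and note the limits of the theorem.
\begin{enumerate}
\item[1.] \emph{Exact recovery.} Let $\sigma=0$ and let $\bA$ have full spark, meaning that any $M$ columns are linearly independent. If $k+\varepsilon N<M$, part (c) applies however small $\lambda$ is, and $\bX$ is recovered exactly. For $k>M$ even the oracle fails. Thus, for fixed limits of $k/N$ and $M/N$ with the former smaller, a bounded number of measurement vectors suffices for every full-spark matrix and every support.
\item[2.] \emph{Error in the coefficients.} Under the hypotheses of (c), a second least squares fit on the recovered support is the oracle least squares estimate of $\bX$.
\item[3.] \emph{Estimating the given vectors.} Part (b) concerns a vector that was not used in learning. Given $2L$ vectors, one can learn $\bg$ from each half and apply \eqref{eq:est} to the other half.
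\item[4.] \emph{Temporal correlation.} Without noise, Remark 1 extends to rows distributed as $\mathcal N(\mathbf 0,v_n\mathbf T)$ for a known $\mathbf T\succ\mathbf 0$, by replacing $\bY$ with $\bY\mathbf T^{-1/2}$. This covers the autoregressive model used in \cite{luo}.
\item[5.] \emph{Limits.} The losses are additive in $\varepsilon N$, so the theorem is aimed at $k$ proportional to $N$. The required $L$ is far larger than the values used in practice, and we report no simulations.
\end{enumerate}

\section{Conclusion}

For jointly sparse Gaussian signals and known noise variance, we showed that a polynomial-time SBL algorithm comes within $\varepsilon N\sigma^2$ of the support-oracle prediction error for every measurement matrix, using a number of measurement vectors that depends only on $\varepsilon$. Without noise, it recovers the signal for every full-spark matrix when $k+\varepsilon N<M$. It remains to find the true dependence of $L$ on $\varepsilon$, and to decide whether the same guarantee is possible at the cost per iteration of message passing.

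\appendices

\section{Proof of Proposition 1}

Recall that $\alpha\le1/100$ and $v_n\ge\alpha$ on $\cS$. We use the bounds
\[
\Pr\{\chi^2_{L_0}\le(1-\delta)L_0\}\le p,\quad \Pr\{\chi^2_{L_0}\ge(1+\delta)L_0\}\le p,
\]
where $p=\exp(-\delta^2L_0/8)$ satisfies $2\sqrt p\le\alpha^6$. For independent trials that each succeed with probability at most $p$,
\begin{equation}\label{eq:half}
\Pr\{\text{at least $j/2$ of $j$ succeed}\}\le2^jp^{j/2}\le\alpha^{6j}.
\end{equation}

\subsubsection{A Telescoping Inequality}
Consider a test of $m$, and let $\ell=d_m\|\ba_m\|^2_{\bP}\le1$. Halving $d_m$ replaces $\bP$ with $\bP'=\bP-\frac12d_m\ba_m\ba_m^T$, which has the same range. For $\by$ in this range, the Sherman--Morrison formula gives
\[
\|\by\|^2_{\bP'}=\|\by\|^2_{\bP}+\frac{(\bu^T\by)^2}{2-\ell}.
\]
A deletion can only increase the norm further. Hence, at any time and for every $\by$,
\begin{equation}\label{eq:tel}
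\sum_{\text{tests so far}}(\bu^T\by)^2\le2\|\by\|^2_{\bP}.
\end{equation}
If $\by$ is outside the current range, the right side is infinite. The inequality is deterministic, so $\by$ may be correlated with the tests.

\subsubsection{Active Columns Are Rarely Missed}
Suppose that the next test is of some $n\in\cS\cap\cZ$. Condition on $\bW$, on the rows of $\bX$ other than $\bx_n$, and on all earlier vectors $\bz$. Each earlier $\bu$ is a function of the vectors $\bz$ that precede it. Each earlier $\bz$ equals $(\bu^T\ba_n)\bx_n+\bxi$ plus a known vector. The conditional law of $\bx_n$ is therefore Gaussian with covariance $F^{-1}\bI$, where
\[
F=\frac1{v_n}+\sum_{\text{earlier tests}}(\bu^T\ba_n)^2\le\frac1\alpha+\frac2{d_n}\le\frac3{\alpha d_n}.
\]
Here we applied \eqref{eq:tel} to $\ba_n$ and used $\|\ba_n\|^2_{\bP}\le1/d_n$.

In the new test, $\bu^T\ba_n=\sqrt{d_n}\|\ba_n\|^2_{\bP}\ge\alpha^5/\sqrt{d_n}$. So the new $\bz$ is conditionally Gaussian with covariance $(1+\kappa)\bI$, where
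\[
\kappa=(\bu^T\ba_n)^2/F\ge\alpha^{11}/3\ge4\delta .
\]
Its mean is arbitrary. By Anderson's inequality \cite{anderson}, however, shifting a centered Gaussian cannot increase the probability of a ball centered at the origin. Since $(1+2\delta)/(1+4\delta)\le1-\delta$, the conditional probability of a miss is at most $p$. By averaging, the same bound holds given only the earlier vectors $\bz$.

We can now dominate the misses by i.i.d. Bernoulli$(p)$ variables $B_{n,j}$, $n\in\cS\cap\cZ$, $j\ge1$. If the $j$th test of $n$ has conditional miss probability $\pi\le p$, put $B_{n,j}=1$ after a miss. After an alarm, put $B_{n,j}=1$ with probability $(p-\pi)/(1-\pi)$, using an independent coin. Fill the unused entries independently. Each entry is Bernoulli$(p)$ given everything revealed before it, so the array is i.i.d.

Let $J_n$ be the first $j$ with $B_{n,1}+\dots+B_{n,j}<j/2$. The $J_n$ are independent, and $\Pr\{J_n>j\}\le\alpha^{6j}$ by \eqref{eq:half}. Column $n$ is tested at most $J_n$ times, and it can be deleted only if $J_n>\lceil\log_2N\rceil$. The latter event has probability at most $N^{-2}$. So, with probability at least $1-1/N$, no active column is deleted and $d_n^{-2}\le4^{J_n}$ on $\cS\cap\cZ$. As $E\,4^{J_n}\le5$ and $E\,16^{J_n}\le17$, Chebyshev's inequality gives the first bound in \eqref{eq:pruned} with probability $1-O(1/(\eta N))$.

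\subsubsection{Few Columns Are Frozen}
By Chebyshev's inequality again, with probability $1-O(1/(\eta N))$ a block satisfies
\begin{equation}\label{eq:typ}
\|\bX\|_F^2+\|\bW\|_F^2\le3NL_0,\quad\sum_{n\in\cS\cap\cZ}\|\bx_n\|^4\le4\eta NL_0^2 .
\end{equation}
Write $\bY=\bY_0+\bY_{\cZ}$, where $\bY_{\cZ}=\sum_{n\in\cS\cap\cZ}\ba_n\bx_n^T$. By \eqref{eq:sub}, the Cauchy--Schwarz inequality and the first bound in \eqref{eq:pruned},
\begin{align}
\|\bY_0\|^2_{\sigma^2\bI+\sum_{\cH}\ba_n\ba_n^T}&\le3NL_0,\label{eq:Y0}\\
\|\bY_{\cZ}\|^2_{\sum_{\cZ}d_n\ba_n\ba_n^T}&\le\sum_{n\in\cS\cap\cZ}\frac{\|\bx_n\|^2}{d_n}\le5\eta NL_0 .\label{eq:YZ}
\end{align}
One more use of \eqref{eq:sub} shows that the final $\bP$ has $\|\bY\|^2_{\bP}\le4\alpha^{30}NL_0$.

Call a test \emph{noisy} if $\|\bxi\|^2>(1+\delta)L_0$. An alarm that is not noisy has
\[
\|\bY^T\bu\|\ge\big(\sqrt{1+2\delta}-\sqrt{1+\delta}\big)\sqrt{L_0}\ge\delta\sqrt{L_0}/3 .
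\]
Summing \eqref{eq:tel} over the columns of $\bY$, the number of such alarms is at most $72\alpha^{30}N/\delta^2\le\alpha^5N$.

If a column is frozen without such an alarm, then for some $j$ more than half of its first $j$ tests are noisy. The vectors $\bxi$ may be drawn in advance, as one i.i.d. sequence per column. By \eqref{eq:half}, a sequence has this property with probability at most $2\alpha^6$, independently across columns. So at most $\alpha^5N$ sequences have it, except with probability $O(\alpha^{-4}/N)$.

Thus at most $2\alpha^5N$ columns are frozen, and each contributes at most one to $\sum_{\cZ}d_n\|\ba_n\|^2_{\bP}$. Each column that is still open contributes less than $\alpha^5$, and deleted columns contribute nothing. This proves the second bound in \eqref{eq:pruned}.

\section{Proof of Proposition 2}

Let $\bK=\sum_{\cZ}g_n\ba_n\ba_n^T$, and let $\bC_1=\alpha^{30}\bP$ be the value of $\bC$ at the start of Line 2. During the search, $(g_n)_{n\in\cH}$ stays in a fixed grid of at most $\alpha^{-8N}$ points. At every grid point,
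\begin{equation}\label{eq:sand}
\alpha^3\bC_1\preceq\bC\preceq\bC_1 .
\end{equation}
These matrices have a common range $\cV$. By \eqref{eq:pruned}, $\cV$ contains $\ba_n$ for all $n\in\cS$, and hence the columns of the new block $\bY$. We work on $\cV$, where $\bC$ is invertible. From \eqref{eq:pruned} and \eqref{eq:sand},
\begin{equation}\label{eq:trK}
\tr\tilde\bK\le3\alpha^2N,\quad\tr\tilde\bR_{\cZ}\le\alpha^{-33}\!\!\sum_{n\in\cS\cap\cZ}\frac1{d_n}\le6\alpha^{13}N .
\end{equation}
This includes the second bound in \eqref{eq:fit}.

We assume that the new block satisfies \eqref{eq:typ}. Then \eqref{eq:Y0} and \eqref{eq:YZ} hold for it. They give $\|\bY\|^2_{\bC_1}\le7NL_0$ and, at every grid point,
\begin{equation}\label{eq:energy}
\|\bY_0\|^2_{\bC}\le3\alpha^{-3}NL_0,\qquad\|\bY_{\cZ}\|^2_{\bC}\le5\alpha^{13}NL_0 .
\end{equation}

\subsubsection{The Search Ends Near a Stationary Point}
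The total decrease of $f$ is at most $(3\log(1/\alpha)+7)N<\alpha^{-1}N$. Each move gains more than $\alpha^{16}$, so the limit on the number of moves is not reached.

Put $h=\alpha^8$, and note that $s_n\le\alpha^{-3}$ for $n\in\cH$. At the final point, every admissible move makes \eqref{eq:move} at least $-h^2$. Using $\log(1+x)\le x$, we obtain
\begin{align}
q_n&\le(s_n+h)(1+hs_n)\le s_n+\alpha&&\text{if }g_n<1,\label{eq:up}\\
q_n&\ge(s_n-h)(1-hs_n)\ge s_n-\alpha&&\text{if }g_n>\alpha^3.\label{eq:down}
\end{align}

\subsubsection{Few Active Columns Enter $\cQ$}
Fix a grid point and a set $\cT\subseteq\cS\cap\cH$ of size $\lceil\alpha\eta N\rceil$ on which $s_n\ge\alpha^{-2}$. Let $\mathbf Z$ be the matrix with rows $\ba_n^T\bC^{-1}\bY/s_n$, $n\in\cT$. Let $\bV$ have entries $\ba_n^T\bC^{-1}\ba_m/s_n$, $n,m\in\cT$. Then $\mathbf Z$ is $\bV\bX_{\cT}$ plus a matrix independent of $\bX_{\cT}$, where $\bX_{\cT}$ holds the rows in $\cT$.

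The diagonal entries of $\bV$ equal one. Since $\bC\succeq\alpha^3\sum_{\cT}\ba_n\ba_n^T$, the operator norm of $\bV$ is at most $\alpha^2\alpha^{-3}=\alpha^{-1}$. The covariance $\mathbf\Sigma$ of a column of $\bV\bX_{\cT}$ therefore satisfies $\tr\mathbf\Sigma\ge\alpha|\cT|$ and $\alpha^2\mathbf\Sigma\preceq\bI$. A nonzero mean only decreases the Laplace transform of a squared Gaussian norm, and $\log(1+x)\ge x/2$ on $[0,1]$. Hence
\[
E\,e^{-\alpha^2\|\mathbf Z\|_F^2/2}\le\det(\bI+\alpha^2\mathbf\Sigma)^{-L_0/2}\le e^{-\alpha^3L_0|\cT|/4}.
\]
By Markov's inequality,
\[
\Pr\{\|\mathbf Z\|_F^2\le2\alpha^2L_0|\cT|\}\le e^{-\alpha^3L_0|\cT|/5}\le e^{-\alpha^{-2}N/5}.
\]
There are at most $2^N\alpha^{-8N}$ choices of the grid point and of $\cT$. So, with probability at least $1-e^{-N}$, this event occurs for none of them.

For $n\in\cQ$, however, \eqref{eq:up} gives $q_n/s_n^2\le2/s_n\le2\alpha^2$. If $\cS\cap\cQ$ contained a set $\cT$ of the above size, we would have $\|\mathbf Z\|_F^2=L_0\sum_{\cT}q_n/s_n^2\le2\alpha^2L_0|\cT|$ at the final point. This proves \eqref{eq:fewtrue}.

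\subsubsection{The Fitted Covariance Is Accurate}
At a grid point, define
\[
\bD=\bC^{-1/2}\Big(\sum_{n\in\cH}(g_n-v_n)\ba_n\ba_n^T\Big)\bC^{-1/2}.
\]
Its operator norm is at most $\alpha^{-3}$, and $\bDel=\bD+\tilde\bK$. Let $\mathbf G$ and $\mathbf G_0$ be the whitened versions of $\bY\bY^T/L_0$ and $\bY_0\bY_0^T/L_0$. By \eqref{eq:energy},
\begin{equation}\label{eq:cross}
|\tr\bD(\mathbf G-\mathbf G_0)|\le\alpha^{-3}\big(5\alpha^{13}+2\sqrt{15}\,\alpha^5\big)N\le9\alpha^2N .
\end{equation}

The columns of $\bY_0$ are i.i.d. $\mathcal N(\mathbf 0,\bR_0)$, and $\tilde\bR_0\preceq\alpha^{-3}\bI$. So $L_0\tr\bD(\mathbf G_0-\tilde\bR_0)$ is a sum of at most $NL_0$ independent terms $\mu(\chi_1^2-1)$ with $|\mu|\le\alpha^{-6}$. For $|t\mu|\le1/4$ we have $E\,e^{t\mu(\chi_1^2-1)}\le e^{2t^2\mu^2}$. Taking $t=\alpha^{13}/4$ and a union bound over the grid shows that
\begin{equation}\label{eq:conc}
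\tr\bD(\mathbf G_0-\tilde\bR_0)\le\alpha N
\end{equation}
at all grid points, except with probability at most $\alpha^{-8N}e^{-\alpha^{14}L_0N/8}\le e^{-N}$.

Now consider the final point. We claim that for $n\in\cH$,
\[
(g_n-v_n)(s_n-q_n)\le\alpha+g_ns_n\mathbf 1\{g_n=\alpha^3\}.
\]
If $\alpha^3<g_n<1$, this follows from \eqref{eq:up} and \eqref{eq:down}. If $g_n=1$, use $g_n\ge v_n$ and \eqref{eq:down}. If $g_n=\alpha^3$ and $n\in\cS$, use $g_n<v_n$ and \eqref{eq:up}. If $g_n=\alpha^3$ and $v_n=0$, use $q_n\ge0$.

The left sides sum to $\tr\bD(\bI-\mathbf G)$. A column at the floor has leverage at most one if it is in $\cQ$, and less than $\alpha$ otherwise. Hence
\begin{equation}\label{eq:kkt}
\tr\bD(\bI-\mathbf G)\le|\cQ|+2\alpha N .
\end{equation}
Finally, $\bDel\preceq\bI$ and $\tilde\bK\succeq\mathbf 0$ give
\begin{align*}
\|\bDel\|_F^2&=\tr\bD\bDel+\tr\tilde\bK\bDel\\
&\le\tr\bD(\bI-\mathbf G)+\tr\bD(\mathbf G-\mathbf G_0)\\
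&\quad+\tr\bD(\mathbf G_0-\tilde\bR_0)+\tr\tilde\bK .
\end{align*}
By \eqref{eq:trK} and \eqref{eq:cross}--\eqref{eq:kkt}, this is at most $|\cQ|+3\alpha N+12\alpha^2N\le|\cQ|+4\alpha N$.

\section{Proof of Theorem 1}

We may assume $N\ge9L$, since otherwise the probability bound is vacuous for a suitable constant. Each block is independent of the state at which it is used, so the propositions apply conditionally in every round.

Initially $\cZ$ is empty. There are at most $\alpha^{-1}$ transfers from $\cH$ to $\cZ$, and by \eqref{eq:fewtrue} each moves at most $\alpha\eta N$ active indices. By induction, $|\cS\cap\cZ|\le\eta N$ and the conclusions of both propositions hold in all rounds, with probability $1-O(\alpha^{-47}/N)$. In the last round $|\cQ|<\alpha N$, so
\begin{equation}\label{eq:final}
\|\bDel\|_F^2\le5\alpha N,\qquad\tr\tilde\bR_{\cZ}\le6\alpha^{13}N .
\end{equation}
Part (a) follows from \eqref{eq:pruned} and the floor on $\cH$.

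\setcounter{subsubsection}{0}
\subsubsection{Proof of (b)}
If $\sigma=0$, part (a) shows that $\by=\bA\bx$ is in the range of $\bC$, and both risks vanish. Let $\sigma>0$. Then $\bA\hat\bx(\bg)=\by-\sigma^2\bC^{-1}\by$, and the posterior mean of $\bA\bx$ is $\by-\sigma^2\bR^{-1}\by$. By orthogonality,
\begin{align*}
\Risk(\bg)-\Risk(\bv)&=\sigma^4E\|(\bC^{-1}-\bR^{-1})\by\|^2\\
&=\sigma^2\tr\mathbf\Pi(\tilde\bR-2\bI+\tilde\bR^{-1}),
\end{align*}
where $\mathbf\Pi=\sigma^2\bC^{-1}$. Both $\bC$ and $\bR$ dominate $\sigma^2\bI$, so $\mathbf\Pi\preceq\bI$ and $\mathbf\Pi\preceq\tilde\bR$.

Work in an eigenbasis of $\tilde\bR$, with eigenvalues $r_i$. There $\Pi_{ii}\le\min(1,r_i)$, so the trace is at most $\sum_i(r_i-1)^2/\max(1,r_i)$. Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. The $i$th term is at most $\psi(r_i-1)$. Moreover, $\psi$ is $2$-Lipschitz, $\psi(x)\le x^2$, and $r_i-1=-\Delta_{ii}+(\tilde\bR_{\cZ})_{ii}$. Therefore
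\[
\Risk(\bg)-\Risk(\bv)\le\sigma^2\big(\|\bDel\|_F^2+2\tr\tilde\bR_{\cZ}\big).
\]
By \eqref{eq:final}, this is at most $6\alpha N\sigma^2\le\varepsilon N\sigma^2$.

\subsubsection{Proof of (c)}
Every positive $g_n$ is at least $\alpha^{30}/(2N)\ge N^{-4}$. Suppose that $m$ of them are positive. For $\bu$ in the span of the corresponding $m$ columns,
\[
\bu^T\bC\bu\ge(\sigma^2+\lambda^2N^{-4})\|\bu\|^2\ge2\sigma^2\|\bu\|^2 .
\]
This span lies in the range of $\bC$. It contains a subspace of dimension at least $m-k>\varepsilon N$ that is orthogonal to all active columns. On that subspace, $\bu^T\bR_0\bu=\sigma^2\|\bu\|^2\le\bu^T\bC\bu/2$. By the Courant--Fischer theorem, $\bDel$ has more than $\varepsilon N$ eigenvalues that are at least $1/2$. This contradicts \eqref{eq:final}, as $5\alpha<\varepsilon/4$.

So fewer than $m$ columns are retained. They include $\cS$, and their smallest singular value is at least $\lambda$. With probability $1-O(1/N)$ we have $\|\bW\|_F^2\le2NL$. The least squares error then has Frobenius norm at most
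\[
\sigma\|\bW\|_F/\lambda\le\sqrt{2NL}/N^2<1/(2N).
\]
For $n\in\cS$, the joint density of two entries of $\bx_n$ is at most $1/(2\pi\varepsilon)$, so $\Pr\{\|\bx_n\|\le1/N\}\le1/(2\varepsilon N^2)$. Hence, except with probability $1/(2\varepsilon N)$, every active row has norm greater than $1/N$. The threshold $1/(2N)$ then separates the active rows from the others.

\end{document}
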